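# A Short Proof of Optimal Task Generalisation in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosen et al. showed that the optimal world value function of one cooperative goal-reaching task determines the optimal Q-value function of every task that differs from it only in its terminal rewards. Their proof shows that optimal agents reach their assigned goals whenever possible, and then bounds the values of reachable and unreachable goals separately. We give a direct proof that needs neither step. The transfer identity already holds along each terminating trajectory, by a one-line inequality, and the theorem follows by exchanging two maxima. The proof also weakens the hypothesis. The penalty for reaching a wrong goal need only be at most $2R_{min}-R_{max}$, whatever the number of agents or the size of the environment, and this threshold is sharp.

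## 1 Introduction

A team of agents often works in a fixed environment while its objectives change. A fleet of delivery robots, for instance, travels the same corridors every day, but the reward for finishing at each depot varies with demand. Ideally the team would learn once and then act optimally for any new assignment of rewards to depots.

For a single agent, world value functions (WVFs) make this possible (Nangue Tasse et al., 2020; 2022). A WVF assigns the agent a goal and penalises it for finishing anywhere else. The transfer theorem of Nangue Tasse et al. (2022, Theorem 4) is derived from *mastery*, the property that an optimal policy reaches its assigned goal whenever it can. Terrés-Caballero & van Hoof (2026) simplify the composition of WVFs when terminal rewards take two values, again relying on an analysis of reachable and unreachable goals. For teams, Zhao & Li (2026) study transfer through successor features, with guarantees relative to a library of policies.

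The exact transfer theorem for teams is due to Rosen et al. (Theorem 5), and theirs is the only proof of it that we know. It draws on four earlier theorems and six lemmas. These establish mastery, decompose the WVF at reachable joint goals, and show that unreachable joint goals never attain the maximum. Because the argument compares different trajectories, it needs a bound on their lengths and a penalty that grows with this bound.

In this work, we fix the trajectory and vary the assigned goal. The non-terminal rewards then cancel, leaving one comparison of terminal rewards for each agent. This proves the full theorem from the definitions, without mastery, reachability or bounds on trajectory length. It also applies to penalties for which mastery is false.

The ingredients have precedents. Separating the terminal reward from the rest of the return appears in Nangue Tasse et al. (2020, Corollary 1) and Rosen et al. (Lemma 4), and the latter's proof of Theorem 5 bounds the same wrong-goal term that we do. Exchanging maxima is the standard max-plus linearity of deterministic control (see Bach, 2019), which also underlies the disjunctive composition of Van Niekerk et al. (2019). Assigning a trajectory the goal that it actually reached is the idea of hindsight relabelling (Andrychowicz et al., 2017). Our contribution is the observation that the transfer identity holds policy by policy, before any optimisation.

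## 2 Background

We work in the model of Rosen et al. There are agents $I=\{1,\dots,n\}$, joint states $\mathcal S\subseteq\prod_i\mathcal S^i$, joint actions $\mathcal A=\prod_i\mathcal A^i$ and deterministic dynamics $\mathcal P:\mathcal S\times\mathcal A\to\mathcal S$. Each agent's rewards lie in $[R_{min},R_{max}]$, where $R_{min}<0\le R_{max}$, and the team receives their sum.

Agent $i$ has a set of goals $\mathcal G^i\subseteq\mathcal S^i$. Once in this set it has *terminated*: its state is frozen and its subsequent rewards are zero. We say that agent $i$ *arrives* on a transition $(\mathbf s,\mathbf a,\mathbf s')$ if $s^i\notin\mathcal G^i$ and $s'^i\in\mathcal G^i$. The set $\mathcal G$ of joint goals may be $\prod_i\mathcal G^i$, or any subset of it that contains $\mathcal S\cap\prod_i\mathcal G^i$.

A *world* $\mathcal M$ is a family of tasks that share the data above and share background rewards $R^i_B$. A task $M\in\mathcal M$ is specified by terminal rewards $\hat R^i_M:\mathcal G^i\to[R_{min},R_{max}]$, through

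$$
R^i_M(\mathbf s,\mathbf a,\mathbf s')=
\begin{cases}
\hat R^i_M(s'^i)&\text{if agent } i \text{ arrives},\\
R^i_B(\mathbf s,\mathbf a,\mathbf s')&\text{otherwise.}
\end{cases}
$$

A central controller chooses a joint policy $\pi$. We write $Q^\pi_M(\mathbf s,\mathbf a)$ for the expected undiscounted team return when it takes $\mathbf a$ in $\mathbf s$ and then follows $\pi$, and set $Q^*_M=\max_\pi Q^\pi_M$. A policy is *proper* if, from every state, all agents terminate with probability one.

We keep the shortest-path conventions of Rosen et al. Optimal policies are obtained by acting greedily, so they can be taken to be deterministic. An optimal policy for a task is proper and has finite value. The value of an improper policy is unbounded below, meaning that it is $-\infty$ at some state.

## 3 Task Generalisation via a Single Trajectory

### 3.1 Multi-Agent World Value Functions

We first recall how Rosen et al. define WVFs for a team. Fix a real penalty $\tilde R_{min}$.

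**Definition 1.** *The extended reward of agent $i$ in task $M$, with assigned goal $g^i\in\mathcal G^i$, is*

$$
\bar R^i_M(\mathbf s,g^i,\mathbf a,\mathbf s')=
\begin{cases}
\tilde R_{min}&\text{if agent } i \text{ arrives and } s'^i\ne g^i,\\
R^i_M(\mathbf s,\mathbf a,\mathbf s')&\text{otherwise.}
\end{cases}
$$

**Definition 2.** *For $\mathbf g\in\mathcal G$, the world value of a joint policy $\pi$ is*

$$
\bar Q^\pi_M(\mathbf s,\mathbf g,\mathbf a)=\mathbb E^\pi\Big[\sum_{t\ge0}\sum_{i\in I}\bar R^i_M(\mathbf s_t,g^i,\mathbf a_t,\mathbf s_{t+1})\ \Big|\ \mathbf s_0=\mathbf s,\ \mathbf a_0=\mathbf a\Big].
$$

*The optimal WVF is $\bar Q^*_M(\mathbf s,\mathbf g,\mathbf a)=\max_\pi\bar Q^\pi_M(\mathbf s,\mathbf g,\mathbf a)$, where the maximising policy may depend on $\mathbf g$.*

For each fixed $\mathbf g$, an optimal policy is again chosen greedily, as in Rosen et al. Such a policy is proper. Indeed, extended and ordinary rewards differ only at arrivals, of which there are at most $n$, so the two returns differ by a bounded amount. An improper policy therefore has extended value $-\infty$ at some state, where an optimal policy for $M$ has finite extended value.

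Let $\Pi$ be the set of deterministic proper joint policies, which depends on neither the task nor the assigned goal. We thus have

$$
Q^*_M(\mathbf s,\mathbf a)=\max_{\pi\in\Pi}Q^\pi_M(\mathbf s,\mathbf a),
\qquad
\bar Q^*_M(\mathbf s,\mathbf g,\mathbf a)=\max_{\pi\in\Pi}\bar Q^\pi_M(\mathbf s,\mathbf g,\mathbf a).
\tag{1}
$$

### 3.2 Task Generalisation

To move from a task $M_1$ to a task $M_2$, we add the change in terminal reward at each active agent's assigned goal. Consider the effect on a fixed trajectory. An agent that finishes at its assigned goal is now paid exactly its $M_2$ reward. An agent that finishes elsewhere is paid at most $\tilde R_{min}+R_{max}-R_{min}$, which for a sufficiently negative penalty is no more than its $M_2$ reward. The best assignment is therefore the joint goal at which the trajectory ends, and it yields the $M_2$ return. Maximising over trajectories gives the theorem. Complete proofs are in the appendix.

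**Theorem 1.** *Suppose that*

$$
\tilde R_{min}\le 2R_{min}-R_{max}.
\tag{2}
$$

*Then for all $M_1,M_2\in\mathcal M$ and all $(\mathbf s,\mathbf a)\in\mathcal S\times\mathcal A$,*

$$
Q^*_{M_2}(\mathbf s,\mathbf a)=\max_{\mathbf g\in\mathcal G}\Big\{\bar Q^*_{M_1}(\mathbf s,\mathbf g,\mathbf a)+\sum_{i\in I}\big(\hat R^i_{M_2}(g^i)-\hat R^i_{M_1}(g^i)\big)\mathbb 1_{s^i\notin\mathcal G^i}\Big\}.
\tag{3}
$$

The maximum runs over all joint goals, reachable or not. Acting greedily on the right-hand side therefore solves $M_2$ without further learning or knowledge of the dynamics.

Theorem 1 contains Theorem 5 of Rosen et al. They assume $\tilde R_{min}\le n((R_{min}-R_{max})D+R_{min})$, where $D$ is the largest expected travel time between distinct joint states under a proper policy. Since $D\ge1$, $n\ge1$ and $R_{min}<0\le R_{max}$, we have

$$
n\big((R_{min}-R_{max})D+R_{min}\big)\le n(2R_{min}-R_{max})\le 2R_{min}-R_{max},
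$$

so their assumption implies (2). Taking $M_1=M_2$ also recovers their Theorem 1(ii).

The version of their paper that we cite has two misprints in the statement of Theorem 5. The indicator appears as $\mathbb 1_{s^i\in\mathcal G^i}$, and the main text also reverses the sign of the reward difference. Equation (3) is the identity derived in their proof, and it agrees with their Theorem 4. Proposition 1(iii) below confirms that both corrections are necessary.

## 4 A Corridor Example

One small world shows that (2) is sharp and that transfer does not depend on mastery. Fix $n\ge1$, $L\ge0$ and $R_{min}<0\le R_{max}$. Agent 1 has non-terminal states $x_0,\dots,x_L$, goals $u$ and $v$, and two actions. The action $\mathsf{exit}$ leads from every $x_k$ to $u$. The action $\mathsf{go}$ leads from $x_k$ to $x_{k-1}$ for $k\ge1$, and from $x_0$ to $v$.

In both $M_1$ and $M_2$, every transition out of a non-terminal state pays agent 1 the reward $R_{min}$, with the single exception $\hat R^1_{M_2}(v)=R_{max}$. Each other agent has one action and one state, which is a goal with terminal reward zero, so we omit these agents from the notation. Every policy in this world is proper.

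**Proposition 1.** *In the corridor world:*

*(i) If $\tilde R_{min}>2R_{min}-R_{max}$, then (3) fails.*

*(ii) If $(L+1)R_{min}<\tilde R_{min}$, then every optimal policy for the assigned goal $v$ in $M_1$ leads from $x_L$ to $u$, although $v$ is reachable.*

*(iii) Under (2), equation (3) becomes false if the reward difference is negated, if the indicator is replaced by $\mathbb 1_{s^i\in\mathcal G^i}$, or if both changes are made.*

By Theorem 1 and part (i), a penalty guarantees (3) in every world with the given reward bounds if and only if it satisfies (2). In the two-agent grid world of Rosen et al., where rewards lie in $[-10,10]$, the threshold is $-30$, compared with their bound of $-40D-20$. By part (ii), for any fixed penalty satisfying (2), mastery fails in a sufficiently long corridor while transfer remains exact.

## 5 Conclusion

We have proved optimal task generalisation for cooperative teams using one inequality between terminal rewards and one exchange of maxima. The argument gives the sharp threshold for the wrong-goal penalty, which depends only on the range of the rewards. A stronger penalty may still be needed if the WVF must also steer the team to every reachable goal. Like the original theorem, our result assumes a central controller and deterministic dynamics. Determinism ensures that a deterministic policy ends at a single joint goal, and any extension to stochastic dynamics would have to replace this step.

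## References

Marcin Andrychowicz, Filip Wolski, Alex Ray, Jonas Schneider, Rachel Fong, Peter Welinder, Bob McGrew, Josh Tobin, Pieter Abbeel, and Wojciech Zaremba. Hindsight experience replay. *Advances in Neural Information Processing Systems*, 30, 2017.

Francis Bach. Max-plus matching pursuit for deterministic Markov decision processes. *arXiv preprint arXiv:1906.08524*, 2019.

Geraud Nangue Tasse, Steven James, and Benjamin Rosman. A Boolean task algebra for reinforcement learning. *Advances in Neural Information Processing Systems*, 33:9497–9507, 2020.

Geraud Nangue Tasse, Benjamin Rosman, and Steven James. World value functions: Knowledge representation for learning and planning. *arXiv preprint arXiv:2206.11940*, 2022.

Simon Rosen, Abdel Mfougouon Njupoun, Geraud Nangue Tasse, Steven James, and Benjamin Rosman. Optimal task generalisation in cooperative multi-agent reinforcement learning. Pre-camera-ready manuscript, undated.

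Eduardo Terrés-Caballero and Herke van Hoof. A goal-set characterization of task composition in the Boolean task algebra. *arXiv preprint arXiv:2606.04053*, 2026.

Benjamin Van Niekerk, Steven James, Adam Earle, and Benjamin Rosman. Composing value functions in reinforcement learning. In *International Conference on Machine Learning*, pp. 6401–6409. PMLR, 2019.

Zijian Zhao and Sen Li. Is per-agent policy composition safe? Rethinking successor-feature transfer in cooperative multi-agent reinforcement learning. *arXiv preprint arXiv:2608.11658*, 2026.

## A Appendix

### A.1 Proofs

#### A.1.1 Task Generalisation

**Theorem 1.** *If $\tilde R_{min}\le 2R_{min}-R_{max}$, then for all $M_1,M_2\in\mathcal M$ and all $(\mathbf s,\mathbf a)\in\mathcal S\times\mathcal A$,*

$$
Q^*_{M_2}(\mathbf s,\mathbf a)=\max_{\mathbf g\in\mathcal G}\big\{\bar Q^*_{M_1}(\mathbf s,\mathbf g,\mathbf a)+\Delta(\mathbf g)\big\},
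$$

*where $\Delta(\mathbf g)=\sum_{i\in\tilde I}\big(\hat R^i_{M_2}(g^i)-\hat R^i_{M_1}(g^i)\big)$ and $\tilde I=\{i\in I:s^i\notin\mathcal G^i\}$.*

*Proof.* Fix $\pi\in\Pi$. Taking $\mathbf a$ in $\mathbf s$ and then following $\pi$ produces a single trajectory, which ends at some $\mathbf h\in\mathcal G$. Along it, each agent in $\tilde I$ arrives exactly once and no other agent arrives. Let $B$ be the sum of the agents' non-arrival rewards, which depends on neither the task nor the assigned goal. By the definitions, for every $\mathbf g\in\mathcal G$,

$$
\begin{aligned}
Q^\pi_{M_2}(\mathbf s,\mathbf a)&=B+\sum_{i\in\tilde I}\hat R^i_{M_2}(h^i),\\
\bar Q^\pi_{M_1}(\mathbf s,\mathbf g,\mathbf a)+\Delta(\mathbf g)&=B+\sum_{i\in\tilde I}
\begin{cases}
\hat R^i_{M_2}(h^i)&\text{if } g^i=h^i,\\
\tilde R_{min}+\hat R^i_{M_2}(g^i)-\hat R^i_{M_1}(g^i)&\text{if } g^i\ne h^i.
\end{cases}
\end{aligned}
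$$

Each term with $g^i\ne h^i$ is at most

$$
\tilde R_{min}+R_{max}-R_{min}\le R_{min}\le\hat R^i_{M_2}(h^i).
$$

Hence $\bar Q^\pi_{M_1}(\mathbf s,\mathbf g,\mathbf a)+\Delta(\mathbf g)\le Q^\pi_{M_2}(\mathbf s,\mathbf a)$, with equality at $\mathbf g=\mathbf h$. Maximising over $\pi$, exchanging the maxima and using (1), we obtain

$$
Q^*_{M_2}(\mathbf s,\mathbf a)
=\max_{\pi\in\Pi}\max_{\mathbf g\in\mathcal G}\big\{\bar Q^\pi_{M_1}(\mathbf s,\mathbf g,\mathbf a)+\Delta(\mathbf g)\big\}
=\max_{\mathbf g\in\mathcal G}\big\{\bar Q^*_{M_1}(\mathbf s,\mathbf g,\mathbf a)+\Delta(\mathbf g)\big\}.
\qquad\square
$$

#### A.1.2 The Corridor Example

**Proposition 1.** *In the corridor world: (i) equation (3) fails if $\tilde R_{min}>2R_{min}-R_{max}$; (ii) every optimal policy for the assigned goal $v$ in $M_1$ leads from $x_L$ to $u$ if $(L+1)R_{min}<\tilde R_{min}$; (iii) under (2), negating the reward difference in (3), complementing its indicator, or doing both makes it false.*

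*Proof.*

(i) At $(x_0,\mathsf{exit})$, the left-hand side of (3) is $R_{min}$. The term for the goal $v$ on the right-hand side is $\tilde R_{min}+R_{max}-R_{min}>R_{min}$.

(ii) Start at $x_L$ with assigned goal $v$. Reaching $v$ gives extended return $(L+1)R_{min}$, while exiting after $k$ uses of $\mathsf{go}$ gives $kR_{min}+\tilde R_{min}$. Exiting immediately is therefore the unique best choice.

(iii) At $(x_0,\mathsf{go})$, the left-hand side of (3) is $R_{max}\ge0$. The values of $\bar Q^*_{M_1}$ for the goals $u$ and $v$ are $\tilde R_{min}$ and $R_{min}$, both negative. With the complemented indicator, the correction is zero for either sign. With only the sign changed, it is $0$ for $u$ and $R_{min}-R_{max}<0$ for $v$. In each case the right-hand side is negative. $\square$
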